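\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{lmma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of Consistency for Bayesian Local Extrema Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian regression with unknown variance when the regression function has at most $H$ local extrema. We give a short, self-contained proof of the posterior consistency theorem of Wheeler, Dunson and Herring for their local extrema spline prior, including the approximation and prior support results behind it. The level sets of such a spline are unions of at most $H+1$ intervals, and this fact controls the likelihood over the whole parameter space at once. No sieves, tests, entropy bounds or prior tail estimates are needed. The proof covers random designs and arbitrary fixed designs.
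\end{abstract}

\section{Introduction}

This paper concerns the posterior distribution of a regression function $f_0$ that changes direction at most $H$ times. \citet{wheeler2016} introduced local extrema splines for this problem. Their main result, Theorem 2 of that paper, is that the posterior is almost surely consistent at every continuously differentiable $f_0$ of a shape that the splines can represent. Our references are to the arXiv version of their paper.

Their argument verifies the conditions of a general theorem of \citet{choi2007}. It uses a sieve of functions with bounded values and derivatives, the exponentially consistent tests constructed by those authors, and Chernoff bounds summed over the trees of a branching process. Prior support is obtained by matching coefficients with a taut B-spline approximation.

Other routes to consistency are known. \citet{walker2001} start from a bound on the maximized likelihood, an idea used in monotone regression by \citet{shively2009} and \citet{scott2015}. More directly, one can compare the likelihood near the truth with its supremum away from the truth. This comparison goes back to \citet{wald1949}; for posterior distributions see \citet[\S 1.3.4]{ghosh2003} and \citet[\S 2]{miller2021}. The difficulty is that it requires uniform control of the likelihood, while here the functions are unbounded and the variance may approach zero or infinity.

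We show that the shape constraint supplies this control. A union bound shows that the errors nearly cancel over every interval, and integration over level sets then shows that they are nearly orthogonal to every function with at most $H$ extrema. Hence the normalized log likelihood agrees with its expectation up to a uniformly small relative error, and the direct comparison applies. Prior support also has a short proof: divide $f_0'$ by the polynomial that carries its sign, after regularizing at the roots, and use values of the quotient as spline coefficients.

The individual devices have precedents. Uniform control of the errors underlies the least squares theory of \citet{geer1996}. Sharper bounds of the type in our Lemma 2 follow from the statistical dimension of the monotone cone; see \citet{bellec2018} and \citet{chatterjee2019}. Passing from functions to their level sets is standard for VC-major classes \citep[\S 2.6]{vaart1996}, and the use of function values as B-spline coefficients is due to Schoenberg \citep[see][]{deboor2001}. None of these results is assumed below. Beyond elementary analysis and probability, we use only the Glivenko--Cantelli theorem and the B-spline properties in (\ref{bs}).

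\section{Model}

\subsection{Local Extrema Splines}

As in \citet{wheeler2016}, the design interval is scaled to $\mathcal{X}=[0,1]$. Monotonicity is meant in the weak sense, and an interval may be open, closed, half-open or a single point. Let $\mathcal{P}^H$ be the set of continuous functions $f$ for which $\mathcal{X}$ can be partitioned into at most $H+1$ intervals with $f$ monotone on each. For $f\in\mathcal{P}^H$ and $t\in\mathbb{R}$,
\begin{equation}
\text{each of $\{f>t\}$, $\{f<t\}$ is a union of at most $H+1$ disjoint intervals.}
\label{level}
\end{equation}

The continuously differentiable members of $\mathcal{P}^H$ form the class $\mathcal{F}^H$ of functions with at most $H$ interior local extrema. Flat regions are allowed, and one across which the function changes direction counts as a single extremum. Fix $H\geq1$. The class $\mathcal{F}^{H+}$ consists of $\mathcal{F}^{H-1}$ and those functions with exactly $H$ extrema whose leftmost extremum is a maximum. The class $\mathcal{F}^{H-}$ is defined likewise with a minimum. For a fixed constant $M\neq0$, write
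\[
\mathcal{F}^H_M=
\begin{cases}
\mathcal{F}^{H+}, & (-1)^HM>0,\\
\mathcal{F}^{H-}, & (-1)^HM<0.
\end{cases}
\]

Fix $j\geq1$. Take a set $\mathcal{T}\subset\mathcal{X}$ of $K$ knots, including $0$ and $1$, with largest gap $\Delta$. Let $B_{(j,k)}$, $1\leq k\leq K+j-1$, be the associated B-splines, with the end knots repeated as usual. On $\mathcal{X}$ they satisfy \citep[Chapter IX]{deboor2001}
\begin{equation}
B_{(j,k)}\geq0,\qquad \sum_k B_{(j,k)}=1,\qquad
\operatorname{diam}\operatorname{supp}B_{(j,k)}\leq(j+1)\Delta.
\label{bs}
\end{equation}
A local extrema spline with change points $\alpha=(\alpha_1,\ldots,\alpha_H)$ is a function
\begin{equation}
f_{\alpha,\beta}(x)=\beta_0+\int_0^x G_\alpha(\xi)\sum_{k=1}^{K+j-1}\beta_kB_{(j,k)}(\xi)\,d\xi,
\qquad G_\alpha(\xi)=M\prod_{h=1}^H(\xi-\alpha_h),
\label{lx}
\end{equation}
where $\beta_0\in\mathbb{R}$ and $\beta_k\geq0$ for $k\geq1$. The integrand can change sign only at the $\alpha_h$, so $f_{\alpha,\beta}\in\mathcal{P}^H$. For fixed knots, the map $(\alpha,\beta)\mapsto f_{\alpha,\beta}$ is continuous in the supremum norm.

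\begin{thm}
Let $f_0\in\mathcal{F}^H_M$ and $\epsilon>0$. On every knot set with $\Delta$ small enough there is a local extrema spline, with distinct change points in $\mathcal{X}$, such that $\|f_{\alpha,\beta}-f_0\|_\infty<\epsilon$.
\end{thm}

Since $\mathcal{F}^H=\mathcal{F}^{H+}\cup\mathcal{F}^{H-}$, allowing either sign of $M$ gives Theorem 1 of \citet{wheeler2016}. All proofs are in Appendix 1.

\subsection{The Infill Prior}

The prior of \citet{wheeler2016} takes as interior knots the labels of a random binary tree. The root has depth $0$ and label $1/2$. A node of depth $N$ and label $\tau$ produces each of the children $\tau\pm2^{-N-2}$ independently with probability $2^{-N-1}$. The expected number of nodes at depth $N$ is $2^{-N(N-1)/2}$, so the tree is almost surely finite.

Given the tree and hyperparameters $(\pi,\lambda)$, the coefficients $\beta_k$, $k\geq1$, are independent. Each is zero with probability $\pi$ and is otherwise exponential with rate $\lambda$. The prior on $\pi$ is beta, and that on $\lambda$ is gamma, truncated away from zero. Independently, $\beta_0$ is normal and the $\alpha_h$ are independent normal variables truncated to an interval containing $\mathcal{X}$. The error standard deviation $\sigma>0$ has an independent prior that gives positive probability to every neighborhood of its true value $\sigma_0>0$. Let $\Pi$ denote the resulting prior on $(f,\sigma)$.

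\subsection{Prior Properties and Consistency}

\begin{lmma}
If $f_0\in\mathcal{F}^H_M$, then $\Pi(\|f-f_0\|_\infty<\epsilon)>0$ for every $\epsilon>0$.
\end{lmma}

The data are $Y=(y_1,\ldots,y_n)$, with $y_i=f_0(x_i)+e_i$. Given the design points $x_i\in\mathcal{X}$, the errors $e_1,\ldots,e_n$ are independent $\mathrm{N}(0,\sigma_0^2)$ variables. A fixed design, and with it the sample, may change with $n$. Write $P_{f_0,\sigma_0}$ for the law of the data given the design, $\Pi_n$ for the posterior, and $Q_n$ for the empirical distribution of $x_1,\ldots,x_n$. Identifying a function with its values at the design points, put
\[
\langle u,w\rangle_n=\frac1n\sum_{i=1}^nu_iw_i,\qquad \|u\|_n^2=\langle u,u\rangle_n .
\]
The next bound replaces the sieve and the tests.

\begin{lmma}
There are constants $\eta_n\to0$ such that, for any design, almost surely for all large $n$,
\[
|\langle e,f\rangle_n|\leq\eta_n\|f\|_n\qquad\text{for every } f\in\mathcal{P}^H.
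\]
\end{lmma}

Consistency is stated for the neighborhoods
\begin{align*}
W_{\epsilon,n}&=\Big\{(f,\sigma):\int|f-f_0|\,dQ_n<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\Big\},\\
U_\epsilon&=\big\{(f,\sigma):d_Q(f,f_0)<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\big\},
\end{align*}
where $Q$ is a probability distribution on $\mathcal{X}$ and $d_Q(f,f_0)=\inf\{t>0:Q(|f-f_0|>t)<t\}$.

\begin{thm}
Let $f_0\in\mathcal{F}^H_M$; in particular, $f_0$ may be any member of $\mathcal{F}^{H-1}$. Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] For any fixed design, $\Pi_n(W_{\epsilon,n}^C)\to0$ almost surely $[P_{f_0,\sigma_0}]$.
\item[(ii)] If $x_1,x_2,\ldots$ are drawn independently from $Q$, then for almost every design sequence, $\Pi_n(U_\epsilon^C)\to0$ almost surely $[P_{f_0,\sigma_0}]$.
\end{enumerate}
\end{thm}

This is Theorem 2 of \citet{wheeler2016}, whose cases for the parity of $H$ and the sign of $M$ are collected in $\mathcal{F}^H_M$. Their spacing condition on fixed designs is not needed.

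\textit{Remark:} The proof gives exponentially fast convergence, and gives (i) for the stronger distance $\|f-f_0\|_n$. Of the prior on $f$, it uses only that it is concentrated on $\mathcal{P}^H$ and satisfies the conclusion of Lemma 1. In particular, the truncation of $\lambda$, which was introduced to secure consistency, can be dropped.

\textit{Remark:} The original argument asserts that $\Pi(\|f\|_\infty>M_n)\leq C_0\exp(-C_1n)$ for a sequence $M_n=o(n)$, whereas the Chernoff bound given there has an exponent of order $M_n$. The present proof does not need this step.

\appendix
\section*{Appendix 1}
\subsection*{Proofs of results}

\begin{proof}[Proof of Theorem 1]
First choose $\alpha\in\mathcal{X}^H$ so that $G=G_\alpha$ satisfies $Gf_0'\geq0$ on $\mathcal{X}$. If $f_0$ has exactly $r$ extrema, place one root at each of them and the other $H-r$ roots at $0$. Then $Gf_0'$ is either nonnegative throughout $\mathcal{X}$ or nonpositive throughout. If $r=H$, it is nonnegative by the definition of $\mathcal{F}^H_M$, because $G$ has the sign of $(-1)^HM$ to the left of its roots. If $r<H$ and the sign is wrong, move one root from $0$ to $1$.

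For $\theta>0$, the function $g=|f_0'|/(|G|+\theta)$ is continuous and nonnegative. Since $G|f_0'|=|G|f_0'$,
\[
\int_0^1|Gg-f_0'|=\int_0^1\frac{\theta\,|f_0'|}{|G|+\theta}.
\]
As $G$ has finitely many zeros, this tends to zero with $\theta$ by dominated convergence. Fix $\theta$ so that it is less than $\epsilon/2$.

Set $\beta_0=f_0(0)$ and $\beta_k=g(\xi_k)\geq0$, where $\xi_k$ is any point in the support of $B_{(j,k)}$. By (\ref{bs}), $s(x)=\sum_{k\geq1}\beta_kB_{(j,k)}(x)$ is a weighted average of values of $g$ at points within $(j+1)\Delta$ of $x$. Thus $\|s-g\|_\infty\to0$ as $\Delta\to0$, by uniform continuity. For small $\Delta$,
\[
\|f_{\alpha,\beta}-f_0\|_\infty\leq\int_0^1|Gs-f_0'|
\leq\|G\|_\infty\|s-g\|_\infty+\epsilon/2<\epsilon .
\]
A small perturbation of $\alpha$ within $\mathcal{X}^H$ makes the change points distinct and preserves the strict inequality.
\end{proof}

\begin{proof}[Proof of Lemma 1]
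The complete tree of depth $N$ has positive probability and has $\Delta=2^{-N-1}$. Condition on this tree, with $N$ large enough for Theorem 1. The set of $(\alpha,\beta)$ in $\mathcal{X}^H\times\mathbb{R}\times[0,\infty)^{K+j-1}$ with $\|f_{\alpha,\beta}-f_0\|_\infty<\epsilon$ is then nonempty and relatively open, so it has positive Lebesgue measure. The component of the prior in which no coefficient is set to zero has a positive density almost everywhere on this set.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Let $\rho_n=3\sigma_0(n^{-1}\log n)^{1/2}$. For an interval $I$, the variable $\langle e,1_I\rangle_n$ is centered normal with variance $\sigma_0^2Q_n(I)/n$. Hence
\begin{equation}
|\langle e,1_I\rangle_n|\leq\rho_n\,Q_n(I)^{1/2}
\label{int}
\end{equation}
fails with probability at most $2n^{-9/2}$. Intervals pick out at most $n^2$ nonempty sets of design points, and $\sum_n n^{-5/2}<\infty$. By the Borel--Cantelli lemma, almost surely for all large $n$, (\ref{int}) holds for every interval.

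Take such an $n$ and $f\in\mathcal{P}^H$. The case $\|f\|_n=0$ is trivial, so by scaling assume $\|f\|_n=1$. Then $|f(x_i)|\leq\sqrt n$, and at the design points
\[
f=\int_0^{\sqrt n}\big(1_{\{f>t\}}-1_{\{f<-t\}}\big)\,dt .
\]
By (\ref{level}), the two sets in the integrand together consist of at most $2(H+1)$ disjoint intervals. By Markov's inequality, each such interval has $Q_n(I)\leq Q_n(|f|>t)\leq\min(1,t^{-2})$. Therefore (\ref{int}) gives
\[
|\langle e,f\rangle_n|\leq2(H+1)\rho_n\int_0^{\sqrt n}\min(1,t^{-1})\,dt
=(H+1)(2+\log n)\rho_n .
\]
Take $\eta_n$ to be the right-hand side.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Throughout, $f$ ranges over $\mathcal{P}^H$, which contains $f_0$ and every spline (\ref{lx}). Write $d=\|f-f_0\|_n$ and
\[
V_{\epsilon,n}=\{(f,\sigma):d<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\}.
\]

(i) Since $V_{\epsilon,n}\subset W_{\epsilon,n}$ by the Cauchy--Schwarz inequality, it suffices to bound $\Pi_n(V_{\epsilon,n}^C)$. Almost surely $\|e\|_n^2\to\sigma_0^2$, because $E\{(\|e\|_n^2-\sigma_0^2)^4\}=O(n^{-2})$ is summable. Fix an outcome for which this limit and Lemma 2 hold, and let $n$ be large. Applying the lemma to $f$ and $f_0$ separately gives $|\langle e,f-f_0\rangle_n|\leq\eta_n(d+2\|f_0\|_\infty)$. Also
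\[
\|Y-f\|_n^2=\|e\|_n^2-2\langle e,f-f_0\rangle_n+d^2 .
\]
Both $1$ and $d$ are bounded by constant multiples of $\sigma_0^2+d^2$. So there are $\delta_n\to0$, not depending on $f$, with
\begin{equation}
\big|\,\|Y-f\|_n^2-(\sigma_0^2+d^2)\big|\leq\delta_n(\sigma_0^2+d^2).
\label{rss}
\end{equation}

Put $v=\sigma_0^2/\sigma^2$ and
\[
\ell_n=-\log v+\frac{\|Y-f\|_n^2}{\sigma^2},\qquad
L_n=v-\log v+\frac{d^2}{\sigma^2}.
\]
The likelihood of $(f,\sigma)$ is proportional to $\exp(-n\ell_n/2)$. By (\ref{rss}) and the inequality $v-\log v\geq v/2$,
\begin{equation}
|\ell_n-L_n|\leq\delta_n\Big(v+\frac{d^2}{\sigma^2}\Big)\leq2\delta_nL_n
\qquad\text{for all } (f,\sigma).
\label{rel}
\end{equation}

The function $v-\log v$ is strictly decreasing up to its minimum value $1$ at $v=1$, and strictly increasing afterwards. Outside $V_{\epsilon,n}$, either $|\sigma/\sigma_0-1|\geq\epsilon$, which keeps $v$ away from $1$, or $d/\sigma\geq\epsilon/\{(1+\epsilon)\sigma_0\}$. Hence there is $\gamma>0$, not depending on $n$, with $L_n\geq1+4\gamma$ outside $V_{\epsilon,n}$. On the other hand, for small enough $\kappa>0$ we have $L_n\leq1+\gamma$ for all $n$ on
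\[
R=\{(f,\sigma):\|f-f_0\|_\infty<\kappa,\ |\sigma/\sigma_0-1|<\kappa\},
\]
and $\Pi(R)>0$ by Lemma 1 and the assumption on the prior for $\sigma$. For large $n$, (\ref{rel}) now gives $\ell_n\geq0$ everywhere, $\ell_n\geq1+3\gamma$ outside $V_{\epsilon,n}$, and $\ell_n\leq1+2\gamma$ on $R$. Thus the posterior is well defined, and
\begin{equation}
\Pi_n(V_{\epsilon,n}^C)\leq
\frac{\int_{V_{\epsilon,n}^C}\exp(-n\ell_n/2)\,d\Pi}{\int_R\exp(-n\ell_n/2)\,d\Pi}
\leq\frac{\exp(-n\gamma/2)}{\Pi(R)}\to0 .
\label{post}
\end{equation}

(ii) By the Glivenko--Cantelli theorem, $D_n=\sup_I|Q_n(I)-Q(I)|\to0$ for almost every design sequence, where the supremum is over intervals. Fix such a sequence. Put $u=\epsilon/4$, and choose a step function $\bar f$ with $\|\bar f-f_0\|_\infty\leq u$; let $m$ be its number of steps. Applying (\ref{level}) on each step shows that $A=\{|f-\bar f|>2u\}$ is a union of at most $2m(H+1)$ disjoint intervals. Since $\{|f-f_0|>3u\}\subset A\subset\{|f-f_0|>u\}$,
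\[
Q(|f-f_0|>3u)\leq Q_n(A)+2m(H+1)D_n\leq d^2/u^2+2m(H+1)D_n .
\]
Let $\epsilon'=\min(\epsilon,u^{3/2})$, and take $n$ so large that $2m(H+1)D_n<u$. On $V_{\epsilon',n}$ the right-hand side is less than $2u$, so $d_Q(f,f_0)\leq3u<\epsilon$. Hence $V_{\epsilon',n}\subset U_\epsilon$ for all large $n$. The result follows from (\ref{post}), applied to this design with $\epsilon'$ in place of $\epsilon$.
\end{proof}

\end{document}
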